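\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\m}{\mathbf}
\newcommand{\w}{\widehat}
\newcommand{\ind}{\mathds 1}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sd}{sd}

\title{A short proof of the chi-square limit of the smooth test\\
for equality of copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ngounou Bakam and Pommeret showed that their data-driven statistic for
comparing $K\geq2$ copulas is asymptotically $\chi^2_1$ under the null
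hypothesis. We give a short proof, for independent and for paired samples.
One algebraic identity and a count of indices yield both the Gaussian limit
and the consistency of the variance estimator, and Markov's inequality settles
the two selection rules. The only limit theorems used are the law of large
numbers and the central limit theorem for bounded iid variables. The
conditions on both penalties are weakened along the way.
\end{abstract}

\tableofcontents

\section{Introduction and motivations}

A copula describes the dependence within a random vector independently of its
margins (see \cite{nelsen}), so asking whether several populations share a
dependence structure means asking whether their copulas agree. For one sample,
goodness-of-fit tests are reviewed in \cite{genest}. For two samples,
\cite{remillard} compares the empirical copulas, and \cite{quessy} treats $K$
sub-copulas of one vector. These two comparisons are calibrated by a multiplier
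bootstrap.

Ngounou Bakam and Pommeret \cite{NBP} introduced a $K$-sample test whose null
limit is explicit. It is a data-driven smooth test in the tradition of
\cite{neyman,ledwina}, built on the Legendre coefficients studied in
\cite{NBPest}; a related test for changes in a copula over time has since
appeared in \cite{huang}. One penalized rule selects coefficients and another
selects pairs of populations. The main result of \cite{NBP} is that, under the
null, both rules stop at their first step with probability tending to one and
the normalized statistic converges to $\chi_1^2$. It consists of Theorems~1--3,
Proposition~2 and Corollaries~1--2 of that paper, and of their paired versions.

The proof in \cite{NBP} has three separate parts. The selection rules are
controlled through Kolmogorov's limit theorem. The Gaussian limit comes from an
expansion with empirical process remainders, for which the reader is sent to
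\cite{bhuchongkul}. The variance estimator is compared with its target term by
term, using a uniform law of large numbers and McDiarmid's inequality. As the
first coefficient is Spearman's rho, another route to the last two parts is
available in \cite{pohle}. There one passes to a symmetrized $U$-statistic,
applies the limit theorem of Hoeffding \cite{hoeffding}, and treats the
variance estimator by a separate Glivenko--Cantelli argument.

We merge the last two parts into one finite-sample computation. The statistic
selected under the null is a squared Student-type statistic computed from
pseudo-values $M_i$. We express $M_i$, and the iid variable $W_i$ that it
estimates, through one linear operator, taken at the empirical law and at the
true law respectively. On additive functions this operator does not depend on
the law. Hence $M_i-W_i$ is exactly a combination of averages of one bounded
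array, most of whose entries are orthogonal. Counting the other entries shows
that $M_i$ can be replaced by $W_i$ in the numerator and in the denominator.
For the selection rules, a mean square bound on a single rank is enough. No
uniform convergence result, concentration inequality or limit theorem for rank
or $U$-statistics is used.

The ingredients have classical sources. The kernel of degree three for
Spearman's rho and its additive projection are due to Hoeffding
\cite{hoeffding}, and index counting is the usual way to bound moments of such
sums (see \cite[Chapter~6]{serfling}). Estimating a variance from empirical
projections goes back to Sen \cite{sen} and Jaeckel \cite{jaeckel}. The
splitting of a coefficient error into a rank part and a sampling part is taken
from \cite{NBP}. Our contribution is to reduce the whole theorem to these
elementary steps.

Section~2 fixes the notation. Sections~3 and~4 state the results for two and
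for $K$ samples, Theorem~\ref{thmK} being the main one. Section~5 deals with
fixed alternatives and Section~6 concludes. The proofs are in
Appendix~\ref{appproofs} and paired samples are covered in
Appendix~\ref{apppaired}.

\section{Notation and null hypotheses}

Fix $p\geq2$ and $K\geq2$. For $\ell=1,\ldots,K$, let
$\m X^{(\ell)}_1,\ldots,\m X^{(\ell)}_{n_\ell}$ be iid vectors in $\R^p$ with
law $P^{(\ell)}$, continuous marginal cdfs $F_1^{(\ell)},\ldots,F_p^{(\ell)}$
and copula $C_\ell$. Until Appendix~\ref{apppaired} the $K$ samples are
independent. We write $\w P^{(\ell)}$ and $\w F^{(\ell)}_r$ for the empirical
law and its marginal cdfs, and
\[
U^{(\ell)}_{i,r}=F^{(\ell)}_r(X^{(\ell)}_{i,r}),\qquad
\w U^{(\ell)}_{i,r}=\w F^{(\ell)}_r(X^{(\ell)}_{i,r}),\qquad r=1,\ldots,p.
\]
Limits are taken as all entries of $\m n=(n_1,\ldots,n_K)$ tend to infinity
with $n_1/(n_1+n_2)\to a\in[0,1]$. For a random variable $Y$ we put
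$\|Y\|_2=(\E Y^2)^{1/2}$. The null hypothesis is
\[
H_0:\quad C_1=\cdots=C_K.
\]

Let $L_0=1$, $L_1(u)=\sqrt3(2u-1)$, $L_2,\ldots$ be the orthonormal Legendre
polynomials on $[0,1]$. On this interval they satisfy the standard bounds
(see \cite[\S22.14]{abramowitz})
\begin{equation}\label{legendre}
|L_j|\leq\sqrt{2j+1},\qquad |L_j'|\leq j(j+1)\sqrt{2j+1}.
\end{equation}
List the vectors of $\N^p$ having at least two nonzero entries as
$\m j_1,\m j_2,\ldots$, by increasing sum of entries $\|\m j\|_1$ and, for
equal sums, in decreasing lexicographic order. Thus
$\m j_1=(1,1,0,\ldots,0)$. With
$\phi_k(\m u)=\prod_{r=1}^pL_{j_{k,r}}(u_r)$, the $k$th copula coefficient and
its estimator are
\[
\rho^{(\ell)}_k=\E\,\phi_k(\m U^{(\ell)}_1),\qquad
\w\rho^{(\ell)}_k=\frac1{n_\ell}\sum_{i=1}^{n_\ell}
\phi_k(\w{\m U}^{(\ell)}_i).
\]

\begin{proposition}\label{propmse}
There is a constant $c_p$, depending only on $p$, such that for all $k$, $\ell$
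and $n_\ell$,
\[
n_\ell\,\E\big(\w\rho^{(\ell)}_k-\rho^{(\ell)}_k\big)^2\leq c_p\,k^{1+4/p}.
\]
\end{proposition}

\section{Two-sample case}

For two populations $\ell<m$, put $N_{\ell,m}=n_\ell n_m/(n_\ell+n_m)$ and
\[
Z^{(\ell,m)}_k=N_{\ell,m}\big(\w\rho^{(\ell)}_k-\w\rho^{(m)}_k\big)^2,\qquad
V^{(\ell,m)}_k=Z^{(\ell,m)}_1+\cdots+Z^{(\ell,m)}_k.
\]
Given an integer $d(\m n)\geq1$ and a penalty $p_{\m n}>0$, the first rule of
\cite{NBP} is
\begin{equation}\label{rule1}
D^{(\ell,m)}=\min\Big\{\argmax_{1\leq k\leq d(\m n)}
\big(V^{(\ell,m)}_k-kp_{\m n}\big)\Big\}.
\end{equation}
We write $V^{(\ell,m)}_D$ for $V_k^{(\ell,m)}$ at $k=D^{(\ell,m)}$, and we
work under the condition
\begin{description}
\item[(A)] $d(\m n)^{1+4/p}=o(p_{\m n})$.
\end{description}
It is implied by the condition $d(\m n)^{p+5}=o(p_{\m n})$ of \cite{NBP}.

\begin{theorem}\label{thmD}
If $C_\ell=C_m$, then
$\P(D^{(\ell,m)}>1)\leq 8c_p\,d(\m n)^{1+4/p}/p_{\m n}$. In particular
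$D^{(\ell,m)}\to1$ in probability under {\bf (A)}.
\end{theorem}

It remains to study $V_1^{(1,2)}$. For a law $\mu$ on $\R^p$ whose first two
marginal cdfs are $G_1$ and $G_2$, define
\begin{align}
\psi_\mu(\m x)=L_1(G_1(x_1))L_1(G_2(x_2))
&+2\sqrt3\int\big(\ind(x_1\leq y_1)-G_1(y_1)\big)L_1(G_2(y_2))\,d\mu(\m y)
\nonumber\\
&+2\sqrt3\int\big(\ind(x_2\leq y_2)-G_2(y_2)\big)L_1(G_1(y_1))\,d\mu(\m y).
\label{psi}
\end{align}
The iid variables and the pseudo-values used in \cite{NBP} are
\[
W^{(\ell)}_i=\psi_{P^{(\ell)}}(\m X^{(\ell)}_i),\qquad
M^{(\ell)}_i=\psi_{\w P^{(\ell)}}(\m X^{(\ell)}_i).
\]
For a list $Y=(Y_1,\ldots,Y_n)$, let $\overline Y$ be its mean and
$\sd(Y)^2=n^{-1}\sum_i(Y_i-\overline Y)^2$. The asymptotic variance in
\cite{NBP} and its estimator are then
\[
\sigma^2=(1-a)\V(W^{(1)}_1)+a\V(W^{(2)}_1),\qquad
\w\sigma^2=(1-a)\sd(M^{(1)})^2+a\sd(M^{(2)})^2.
\]
The next statement is the core of the argument. It concerns a single sample, so
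we drop the index $\ell$.

\begin{proposition}\label{propkey}
We have $|W_i|\leq15$, $|M_i|\leq15$, $\E W_i=\rho_1$ and
$\overline M=\w\rho_1$. Moreover, for an absolute constant $c$,
\[
\|M_i-W_i\|_2\leq\frac c{\sqrt n},\qquad
\|\overline M-\overline W\|_2\leq\frac cn.
\]
\end{proposition}

\begin{theorem}\label{thmCLT}
If $C_1=C_2$, then $V^{(1,2)}_1\to\sigma^2\chi^2_1$ in law and
$\w\sigma^2\to\sigma^2$ in probability.
\end{theorem}

Together with Theorem~\ref{thmD} and Slutsky's lemma, this gives the two-sample
result.

\begin{corollary}\label{cor}
If {\bf (A)} holds, $C_1=C_2$ and $\sigma^2>0$, then
$V^{(1,2)}_D/\w\sigma^2\to\chi_1^2$ in law.
\end{corollary}

\begin{remark}
The condition $\sigma^2>0$ is implicit in \cite{NBP}, whose Theorem~2 divides
by $\sigma^2$. It cannot be dropped: if the first two coordinates are
comonotone and $n_1=n_2$, then $V_1^{(1,2)}=0$ almost surely. See
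\cite{pinelis} for non-degeneracy criteria. A ratio with denominator
$\w\sigma^2=0$ is read as $+\infty$.
\end{remark}

\section{$K$-sample case}

Order the $v(K)=K(K-1)/2$ pairs $\ell<m$ lexicographically, starting with
$(1,2)$. Let $Y_k=V_D^{(\ell,m)}$, where $(\ell,m)$ is the $k$th pair, and let
$V_k=Y_1+\cdots+Y_k$. For a penalty $q_{\m n}>0$, the second rule and the final
statistic of \cite{NBP} are
\[
s(\m n)=\min\Big\{\argmax_{1\leq k\leq v(K)}\big(V_k-kq_{\m n}\big)\Big\},
\qquad V=V_{s(\m n)}/\w\sigma^2.
\]
In place of the condition $d(\m n)^{p+5}=o(q_{\m n})$ of \cite{NBP}, we only
ask that
\begin{description}
\item[(A')] $q_{\m n}\to\infty$.
\end{description}

\begin{theorem}\label{thmK}
Suppose that $H_0$, {\bf (A)} and {\bf (A')} hold. With probability tending to
one, $s(\m n)=1$ and $D^{(\ell,m)}=1$ for all pairs. If $\sigma^2>0$, then
$V\to\chi^2_1$ in law.
\end{theorem}

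Since all the $D^{(\ell,m)}$ agree with probability tending to one, the theorem
also holds if $D^{(1,2)}$ is used for every pair.

\section{Alternative hypotheses}

This section is not needed for Theorem~\ref{thmK}. It records that
Proposition~\ref{propmse} also gives the consistency of the test, under the
condition
\begin{description}
\item[(B)] $d(\m n)\to\infty$ and $p_{\m n}+q_{\m n}=o(\min_\ell n_\ell)$.
\end{description}

\begin{proposition}\label{propalt}
Suppose that {\bf (A)}, {\bf (A')} and {\bf (B)} hold and that $H_0$ fails.
Let $k^*$ be the rank of the last pair with $C_\ell\neq C_m$. Then
$s(\m n)\to k^*$ and $V\to+\infty$ in probability.
\end{proposition}

\begin{remark}
This differs from Proposition~3 of \cite{NBP} in two ways. No upper bound on
$q_{\m n}$ is stated there, but the proof takes $q_{\m n}=p_{\m n}$. Also, the
limit of $s(\m n)$ is given there as the rank of the \emph{first} unequal pair,
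which needs correcting when $K\geq3$. For example, if $K=3$ and
$C_1\neq C_2=C_3$, the limit is $2$. This is the value reported in \cite{NBP}
for the Iris data, where the pairwise tests indicate that configuration.
\end{remark}

\section{Conclusion}

The null distribution of the smooth test follows from two one-sample mean
square estimates, Propositions~\ref{propmse} and~\ref{propkey}. Both hold for
every sample size and every copula, with constants that do not depend on the
copula. The dependence between samples matters only in the final use of the
ordinary central limit theorem, which is why the paired case needs no further
estimate. We do not claim that the exponent in {\bf (A)} is optimal.

\appendix

\section{Proofs}\label{appproofs}

\subsection*{Proof of Proposition \ref{propmse}}

Drop the index $\ell$ and let $t=\|\m j_k\|_1$. The set
$\{1,\ldots,\lceil k^{1/p}\rceil\}^p$ contains at least $k$ vectors of our
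list, so $t\leq2pk^{1/p}$. By \eqref{legendre},
$|\phi_k|\leq B:=(3t)^{p/2}$, and each partial derivative of $\phi_k$ is
bounded by $2t^2B$.

The difference $\w U_{i,r}-U_{i,r}$ is the average of the $n$ variables
$\ind(X_{j,r}\leq X_{i,r})-F_r(X_{i,r})$, $1\leq j\leq n$. They are bounded by
$1$. They are also orthogonal: of two distinct indices $j$, one differs from
$i$, and integrating out that observation gives zero. Hence
$\|\w U_{i,r}-U_{i,r}\|_2\leq n^{-1/2}$, and
\[
\|\w\rho_k-\rho_k\|_2
\leq\Big\|\frac1n\sum_i\phi_k(\m U_i)-\rho_k\Big\|_2
+\frac{2t^2B}n\sum_{i,r}\|\w U_{i,r}-U_{i,r}\|_2
\leq\frac{(1+2pt^2)(3t)^{p/2}}{\sqrt n}.
\]
Square this and use $t\leq2pk^{1/p}$. \qed

\subsection*{Proof of Theorem \ref{thmD}}

As $C_\ell=C_m$ and $N_{\ell,m}\leq\min(n_\ell,n_m)$,
Proposition~\ref{propmse} gives
\begin{equation}\label{EZ}
\E Z_k^{(\ell,m)}\leq4c_p\,k^{1+4/p}.
\end{equation}
Drop the superscript. If $D>1$, then $V_D-Dp_{\m n}>V_1-p_{\m n}$, so
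\[
p_{\m n}<\frac{Z_2+\cdots+Z_D}{D-1}\leq\sum_{k=2}^{d(\m n)}\frac{Z_k}{k-1}.
\]
By \eqref{EZ} the last sum has mean at most $8c_p\,d(\m n)^{1+4/p}$, and
Markov's inequality concludes. \qed

\subsection*{Proof of Proposition \ref{propkey}}

\emph{The identity.} Let $f$ be a bounded function of three points of $\R^p$.
A law written in place of an argument means that this argument is integrated
out; for instance
$f(\m x,\mu,\mu)=\iint f(\m x,\m y,\m z)\,d\mu(\m y)\,d\mu(\m z)$. Define the
linear operator
\[
A_\mu f(\m x)=f(\m x,\mu,\mu)+f(\mu,\m x,\mu)+f(\mu,\mu,\m x)-2f(\mu,\mu,\mu).
\]
Two properties are immediate:
\begin{itemize}
\item[(i)] $\int A_\mu f\,d\mu=f(\mu,\mu,\mu)$;
\item[(ii)] if $f(\m x,\m y,\m z)=f_1(\m x)+f_2(\m y)+f_3(\m z)$, then
$A_\mu f=f_1+f_2+f_3$, whatever $\mu$ is.
\end{itemize}
Take
\[
h(\m x,\m y,\m z)=L_1\big(\ind(y_1\leq x_1)\big)\,
L_1\big(\ind(z_2\leq x_2)\big)\in\{-3,3\}.
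\]
Since $L_1$ is affine with slope $2\sqrt3$, the three terms of \eqref{psi} are
respectively
\[
h(\m x,\mu,\mu),\qquad h(\mu,\m x,\mu)-h(\mu,\mu,\mu),\qquad
h(\mu,\mu,\m x)-h(\mu,\mu,\mu).
\]
Thus $\psi_\mu=A_\mu h$ for every law $\mu$. In particular
$|\psi_\mu|\leq15$, and (i) gives $\E W_i=h(P,P,P)=\rho_1$ and
$\overline M=h(\w P,\w P,\w P)=\w\rho_1$. Now set
\[
g(\m x,\m y,\m z)=h(\m x,\m y,\m z)
-\big[h(\m x,P,P)+h(P,\m y,P)+h(P,P,\m z)-2\rho_1\big].
\]
By (ii), $A_{\w P}$ maps the bracket to $A_Ph=\psi_P$. Hence
$\psi_{\w P}-\psi_P=A_{\w P}\,g$. Write $g_{ijk}=g(\m X_i,\m X_j,\m X_k)$ and
let a dot denote an average over $\{1,\ldots,n\}$. We obtain
\begin{equation}\label{identity}
M_i-W_i=g_{i\cdot\cdot}+g_{\cdot i\cdot}+g_{\cdot\cdot i}
-2g_{\cdot\cdot\cdot},\qquad
\overline M-\overline W=g_{\cdot\cdot\cdot}.
\end{equation}

\emph{The count.} We have $|g|\leq18$ and
$g(\m x,P,P)=g(P,\m x,P)=g(P,P,\m x)=0$. It follows that
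\[
\E(g_{ijk}\,g_{i'j'k'})=0\quad
\text{whenever the six indices take at least five values.}
\]
Indeed, at least four of the indices then occur only once. Two of them belong
to the same factor, and integrating out these two observations gives zero.

Expand the squares. Among the $n^6$ terms of $\E g_{\cdot\cdot\cdot}^2$, at
most $4^6n^4$ have indices taking four values or fewer. Among the $n^4$ terms
of $\E g_{i\cdot\cdot}^2$, at most $10n^3$ have a repetition in
$(i,j,k,j',k')$. Therefore
\[
\E g_{\cdot\cdot\cdot}^2\leq\frac{4^6\cdot18^2}{n^2},\qquad
\E g_{i\cdot\cdot}^2\leq\frac{10\cdot18^2}{n},
\]
and the second count applies equally to $g_{\cdot i\cdot}$ and
$g_{\cdot\cdot i}$. Insert these bounds in \eqref{identity}. \qed

\subsection*{Proof of Theorem \ref{thmCLT}}

Let $\rho_1$ be the common first coefficient. By Proposition~\ref{propkey},
\[
\sqrt{n_\ell}\,(\w\rho_1^{(\ell)}-\rho_1)
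=\sqrt{n_\ell}\,(\overline W^{(\ell)}-\E W_1^{(\ell)})+o_\P(1),
\qquad \ell=1,2.
\]
The samples are independent, $N_{1,2}/n_1\to1-a$ and $N_{1,2}/n_2\to a$. The
central limit theorem thus gives
$\sqrt{N_{1,2}}\,(\w\rho^{(1)}_1-\w\rho^{(2)}_1)\to\mathcal N(0,\sigma^2)$, and
the square of this variable is $V_1^{(1,2)}$.

Next, $\sd$ is a seminorm bounded by the root mean square. So in each sample,
by Proposition~\ref{propkey},
\begin{equation}\label{sd}
\E\big(\sd(M)-\sd(W)\big)^2\leq\frac1n\sum_i\E(M_i-W_i)^2\leq\frac{c^2}n.
\end{equation}
The law of large numbers gives $\sd(W)^2\to\V(W_1)$, whence
$\w\sigma^2\to\sigma^2$ in probability. \qed

\subsection*{Proof of Theorem \ref{thmK}}

Consider the event that $D^{(\ell,m)}=1$ and $Z_1^{(\ell,m)}\leq q_{\m n}$ for
every pair. By Theorem~\ref{thmD}, \eqref{EZ} and Markov's inequality, its
complement has probability at most
\[
v(K)\Big(\frac{8c_p\,d(\m n)^{1+4/p}}{p_{\m n}}+\frac{4c_p}{q_{\m n}}\Big)
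\longrightarrow0.
\]
On this event every $Y_k$ is at most $q_{\m n}$, so $V_k-kq_{\m n}$ is
nonincreasing in $k$. Hence $s(\m n)=1$ and $V=V_1^{(1,2)}/\w\sigma^2$.
Theorem~\ref{thmCLT} and Slutsky's lemma finish the proof. \qed

\subsection*{Proof of Proposition \ref{propalt}}

Let $(\ell,m)$ be the pair of rank $k^*$ and let $n_*$ be the smallest sample
size. Polynomials are dense in the continuous functions on $[0,1]^p$, so some
product of Legendre polynomials has different means under $C_\ell$ and $C_m$.
Both copulas have uniform margins, so this product has at least two nonconstant
factors. Thus $\rho^{(\ell)}_t\neq\rho^{(m)}_t$ for some $t$.

Once $d(\m n)\geq t$, rule \eqref{rule1} gives
$Y_{k^*}\geq Z^{(\ell,m)}_t-tp_{\m n}$. Since $N_{\ell,m}\geq n_*/2$,
Proposition~\ref{propmse} and {\bf (B)} give $\P(Y_{k^*}\geq\delta n_*)\to1$
for some $\delta>0$. For $k>k^*$, Theorem~\ref{thmD} and \eqref{EZ} give
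$Y_k=O_\P(1)$. So, with probability tending to one, $Y_{k^*}>v(K)q_{\m n}$ and
$Y_k<q_{\m n}$ for all $k>k^*$. The first inequality excludes $s(\m n)<k^*$ and
the others exclude $s(\m n)>k^*$. On this event
$V\geq Y_{k^*}/\w\sigma^2$, and $\w\sigma^2$ is bounded by
Proposition~\ref{propkey}. \qed

\section{Paired case}\label{apppaired}

Suppose now that $n_1=\cdots=n_K=n$ and that the vectors
$(\m X_i^{(1)},\ldots,\m X_i^{(K)})$, $1\leq i\leq n$, are iid, with arbitrary
dependence between their $K$ blocks. Following \cite{NBP}, take
\[
N_{\ell,m}=n,\qquad \sigma^2=\V\big(W^{(1)}_1-W^{(2)}_1\big),\qquad
\w\sigma^2=\sd\big(M^{(1)}-M^{(2)}\big)^2.
\]

\begin{theorem}
With these definitions, Theorems~\ref{thmD}--\ref{thmK}, Corollary~\ref{cor}
and Proposition~\ref{propalt} hold for paired samples.
\end{theorem}

\begin{proof}
Propositions~\ref{propmse} and~\ref{propkey} concern one sample at a time.
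Outside the proof of Theorem~\ref{thmCLT} we never used independence between
samples, and the only property of $N_{\ell,m}$ that we used was
$n_*/2\leq N_{\ell,m}\leq\min(n_\ell,n_m)$, which still holds. So only
Theorem~\ref{thmCLT} has to be checked.

Put $M=M^{(1)}-M^{(2)}$ and $W=W^{(1)}-W^{(2)}$. The two $L^2$ bounds of
Proposition~\ref{propkey} hold for these lists with $2c$ in place of $c$. When
$C_1=C_2$, the $W_i$ are iid, bounded and centred, with variance $\sigma^2$.
Hence
\[
\sqrt n\,(\w\rho^{(1)}_1-\w\rho^{(2)}_1)=\sqrt n\,\overline M
=\sqrt n\,\overline W+o_\P(1)\longrightarrow\mathcal N(0,\sigma^2)
\]
in law, and \eqref{sd}, with $2c$ in place of $c$, gives
$\w\sigma^2\to\sigma^2$ in probability.
\end{proof}

\end{document}
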